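\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumerate}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\E}{\mathrm{E}}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Effective Secrecy Above Order One:\\ Capacity and Single-Letter Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Effective secrecy for discrete memoryless wire-tap channels is studied with R\'enyi divergence of order
$1<\alpha\le\infty$ in place of informational divergence. The capacity is given by a regularized formula and has an
exponential strong converse. Coding without channel prefixing is shown to be optimal if and only if a single-letter
condition holds. The condition compares Gallager functions for $\alpha\le2$ and Bhattacharyya-type coefficients for
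$\alpha>2$. Necessity assumes that an optimal input uses every admissible letter, and $\alpha=\infty$ needs a no-ties
assumption. For finite $\alpha$, a second single-letter condition decides whether the capacity is zero. For finite
$\alpha$, binary inputs and a main channel with positive transition probabilities, these are the only two cases in which
the one-letter formula equals the capacity.
\end{abstract}

\section{Introduction}

Wyner \cite{Wyner} and Csisz\'ar and K\"orner \cite{CK} found the largest rate at which a message $M$ can be sent to a
receiver who sees $Y^n$ while an eavesdropper who sees $Z^n$ learns little about it. This rate is
\begin{align}
C_S=\max_{V-X-YZ}\,[I(V;Y)-I(V;Z)]. \label{CS}
\end{align}
Hou and Kramer \cite[Theorem 1]{HK} (see also \cite{HKB}) showed that $C_S$ remains achievable under {\em effective
secrecy}, which requires
\begin{align}
D(P_{MZ^n}\|P_MQ^n)\to0. \label{KL}
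\end{align}
The {\em cover} $Q^n$ is the distribution of $Z^n$ when no message is sent, so (\ref{KL}) protects both the content and
the existence of the message. However, (\ref{KL}) controls only the mean of a log-likelihood ratio. An event that is
exponentially unlikely under the cover may still have polynomially small probability under the code.

Yu and Tan \cite{YT} therefore considered the stronger requirement
\begin{align}
D_\alpha(P_{MZ^n}\|P_MQ^n)\to0 \label{Ren}
\end{align}
where $D_\alpha$ is R\'enyi divergence, and they stated a one-letter capacity formula for $1<\alpha\le2$. The underlying
resolvability problem was later solved for all orders by Pathegama and Barg \cite{PB} for binary symmetric channels and
by Yu \cite{Yu} in general. Resolvability gives achievable rates. It does not give a converse, because the receiver need
not decode the randomness that the sender uses.

We prove a capacity theorem under (\ref{Ren}) for finite alphabets and all $1<\alpha\le\infty$. It recovers the rate
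(\ref{CS}) as $\alpha\downarrow1$. The general formula is regularized, and our main contribution is to find out when the
regularization can be removed.
\begin{itemize}
\item We give a single-letter condition under which the rate without prefixing ($V=X$) is the capacity. The condition is
also necessary if an optimal input uses every admissible letter, for instance if the cover determines the input
distribution. For $\alpha=\infty$ we assume that certain likelihood ratios have unique maximizers.
\item For finite $\alpha$ we give a single-letter condition that is necessary and sufficient for zero capacity.
\item For finite $\alpha$, binary inputs and a main channel with positive transition probabilities, the one-letter
formula equals the capacity exactly when one of these two conditions holds.
\end{itemize}
Both conditions change their form at $\alpha=2$.

Section \ref{prelim} sets up the problem. Section \ref{main} contains the theorems, their proofs and an example. Section
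\ref{hypo} explains what (\ref{Ren}) means for a detector, and Section \ref{disc} compares with earlier work.

\section{Preliminaries}
\label{prelim}

\subsection{Notation}
Alphabets are finite and logarithms are natural. For an input distribution $P$ and a channel $W$, we write $PW$ for the
output distribution, $P\times W$ for the joint distribution and $I(P,W)$ for the mutual information. The $k$-fold
products are $P^k$ and $W^k$. A non-negative array $B(z|x)$ acts on vectors by $(Bu)(z)=\sum_xB(z|x)u(x)$. Its $k$-fold
tensor power is $B^k$, and $\|\cdot\|_\alpha$ is the $\ell_\alpha$ norm. Put
\begin{align*}
\rho=\alpha-1,\qquad \lambda=\frac{\alpha}{\alpha-1}\qquad(\lambda=1\text{ if }\alpha=\infty).
\end{align*}
The R\'enyi divergence from a positive distribution $Q$ is
\begin{align}
D_\alpha(\mu\|Q)=\lambda\log\|\mu\,Q^{-1/\lambda}\|_\alpha. \label{Dnorm}
\end{align}
It is non-decreasing in $\alpha$, tends to $D(\mu\|Q)$ as $\alpha\downarrow1$, is additive on products and satisfies data
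processing \cite{vEH}. By (\ref{Dnorm}),
\begin{align}
\mu\le c\mu'\quad\Longrightarrow\quad D_\alpha(\mu\|Q)\le D_\alpha(\mu'\|Q)+\lambda\log c. \label{dom}
\end{align}
For $s>0$, Gallager's function satisfies \cite[Theorem 5.6.3]{Gal}
\begin{align}
E_0(s,P,W)=-\log\sum_y\Big(\sum_xP(x)W(y|x)^{\frac1{1+s}}\Big)^{1+s}\le s\,I(P,W). \label{E0}
\end{align}

\subsection{Wire-Tap Channel}
Alice has a message $M$ that is uniform on $\{1,\dots,L\}$. Given $M=m$, she draws $X^n$ from a distribution $P_m$. Bob
receives $Y^n$ through $W_Y^n$ and decodes with average error probability $P_e$. Eve receives $Z^n$ through $W_Z^n$. We fix
a cover $Q$ and call $D_\alpha(P_{MZ^n}\|P_MQ^n)$ the {\em leakage}. A rate $R$ is achievable if there are codes with
$L\ge e^{nR}$ for which $P_e$ and the leakage tend to zero as $n\to\infty$. The supremum of the achievable rates is
$C_\alpha$.

We assume that $\set P=\{P:PW_Z=Q\}$ is not empty. An input letter that can produce an output outside $\supp(Q)$ causes
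infinite leakage. We delete such letters and outputs, so that $Q$ is positive. A letter is {\em admissible} if some
$P\in\set P$ uses it, and $\set X_0$ is the set of admissible letters. Since $\set P$ is convex, we can fix
$Q_X\in\set P$ with support $\set X_0$. We put $Q_Y=Q_XW_Y$, regarded as a distribution on its support.

\subsection{Two Lemmas}
For a channel $W$ and a positive distribution $Q$ on its outputs, define
\begin{align}
R_\alpha(P;W,Q)&=\min_G\,[D_\alpha(GW\|Q)+\lambda D(P\|G)] \label{Rdef}\\
&=\lambda\min_{u\ge0}\Big[\log\big\|(uW)\,Q^{-1/\lambda}\big\|_\alpha+\sum_xP(x)\log\frac{P(x)}{u(x)}\Big]. \label{Rhom}
\end{align}
Here $G$ ranges over input distributions. The two forms agree because the bracket in (\ref{Rhom}) is invariant under
scaling of $u$. Setting $u=0$ outside $\supp(P)$ cannot increase the bracket, so some minimizer has the same support as
$P$. Clearly $0\le R_\alpha(P;W,Q)\le D_\alpha(PW\|Q)$, and $R_\alpha$ is subadditive on products. For $P$ on $\set X^k$
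we abbreviate $R_\alpha(P)=R_\alpha(P;W_Z^k,Q^k)$.

\begin{lemma}
\label{dual}
For $1<\alpha<\infty$ we have
\begin{align}
R_\alpha(P;W,Q)=\max_{W'}\,[D(PW'\|Q)-\lambda D(W'\|W|P)] \label{Rmax}
\end{align}
where $W'$ ranges over the channels that vanish wherever $W$ does. Hence $R_\alpha$ is continuous in $P$ and
non-decreasing in $\alpha$. If $PW$ is positive, then there are a maximizer $W'$ and numbers $b(x)>0$ such that $Q'=PW'$ is
positive and
\begin{align}
W'(z|x)\,Q'(z)^{-1/\lambda}=b(x)\,W(z|x)\,Q(z)^{-1/\lambda},\qquad x\in\supp(P). \label{gauge}
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $\mu_\alpha$ be the distribution proportional to $\mu^\alpha Q^{1-\alpha}$. Expanding the logarithms gives
\begin{align*}
D_\alpha(\mu\|Q)=D(\nu\|Q)-\lambda D(\nu\|\mu)+D(\nu\|\mu_\alpha)/\rho,\qquad \nu\ll\mu.
\end{align*}
Take $\mu=GW$ and $\nu=PW'$, and use $D(\nu\|\mu)\le D(P\|G)+D(W'\|W|P)$. This proves ``$\ge$'' in (\ref{Rmax}).

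Now let $G$ be a minimizer with the same support as $P$. Put $\mu=GW$, $Q'=\mu_\alpha$ and
\begin{align*}
W'(z|x)=\frac{Q'(z)\,G(x)W(z|x)}{\mu(z)P(x)},\qquad x\in\supp(P),\ z\in\supp(\mu).
\end{align*}
The derivative of the bracket in (\ref{Rhom}) with respect to $\log u(x)$ vanishes at $u=G$. This says that
$\sum_zW'(z|x)=1$. We have $PW'=Q'$, and $P\times W'$ and $G\times W$ have the same backward channel. Both inequalities
used above are therefore tight. Substituting for $Q'$ gives (\ref{gauge}).
\end{IEEEproof}

\begin{lemma}
\label{tensor}
Let $A,B$ be non-negative arrays with the same input alphabet, and let $1\le p<\infty$. If $\|Au\|_p\le c\|Bu\|_p$ for
all $u\ge0$, then $\|A^ku\|_p\le c^k\|B^ku\|_p$ for all $k$ and all $u\ge0$.
\end{lemma}
\begin{IEEEproof}
Replace $A$ by $B$ in one coordinate at a time. If the output symbols in all other coordinates are fixed, then the array
in the remaining coordinate acts on a non-negative vector. Apply the hypothesis to this vector and sum the $p$-th powers.
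\end{IEEEproof}

\section{Main Results and Proofs}
\label{main}

A {\em $k$-letter pair} is a pair $(V,X^k)$, with $V$ finite, such that $V-X^k-Y^kZ^k$ is a Markov chain and
$P_{Z^k}=Q^k$. Every $X_i$ then has its distribution in $\set P$, so $X^k\in\set X_0^k$. We call the distribution $\pi_v$
of $X^k$ given $V=v$ a {\em posterior}, where only $v$ of positive probability are considered. Define
\begin{align}
r(V,X^k)=I(V;Y^k)-\E[R_\alpha(\pi_V)],\qquad F_k=\sup r(V,X^k)
\end{align}
where the supremum is over all $k$-letter pairs. A constant $V$ with $X^k\sim Q_X^k$ shows that $F_k\ge0$.

\begin{theorem}
\label{thm1}
For $1<\alpha\le\infty$ we have
\begin{align}
C_\alpha=\sup_{k\ge1}F_k/k. \label{cap}
\end{align}
For $R<C_\alpha$, the error probability and $D_\alpha(P_{Z^n|M=m}\|Q^n)$ can be made exponentially small in $n$,
uniformly in $m$. For $R>C_\alpha$ there is a $c>0$ such that, for large $n$, every code with $L\ge e^{nR}$ has leakage at
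least $cn$ or $P_e\ge1-e^{-cn}$.
\end{theorem}

Let $d(x)=D_\alpha(W_Z(\cdot|x)\|Q)$. The choice $V=X$ gives the rate
\begin{align}
C^0_\alpha=\max_{P\in\set P}\Big[I(P,W_Y)-\sum_xP(x)d(x)\Big]. \label{C0}
\end{align}
To say when this rate is optimal, define for $x,x'\in\set X_0$
\begin{align}
B(z|x)=e^{-d(x)/\lambda}\,W_Z(z|x)\,Q(z)^{-1/\lambda},\qquad
\zeta(x,x')=\sum_y\sqrt{W_Y(y|x)W_Y(y|x')}.
\end{align}
We have $\|B(\cdot|x)\|_\alpha=1$. Thus $\wt W(z|x)=B(z|x)^\alpha$ is a channel for finite $\alpha$, and in this case we put
\begin{align}
\kappa(x,x')=\sum_zB(z|x)^{\alpha-1}B(z|x').
\end{align}
For $\alpha=\infty$ we say that there are {\em no ties} if, for each $x\in\set X_0$, a unique output $z_x$ maximizes
$W_Z(z|x)/Q(z)$. We then put $\kappa(x,x')=B(z_x|x')$. Finally, let $\beta=\min\{\alpha,2\}$ and
\begin{align}
\Delta_\alpha&=\begin{cases}
\displaystyle\max_P\ \frac1\rho\big[E_0(\rho,P,\wt W)-E_0(\rho,P,W_Y)\big], &1<\alpha\le2\\[2ex]
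\displaystyle\max_{x,x':\,\zeta(x,x')>0}\ \log\frac{\zeta(x,x')}{\sqrt{\kappa(x,x')\kappa(x',x)}}, &2<\alpha\le\infty
\end{cases}\\
\Gamma_\alpha&=\max_P\,\big[D_\beta(PW_Y\|Q_Y)-D_\beta(PW_Z\|Q)\big]
\end{align}
where $P$ ranges over all distributions on $\set X_0$. A point mass $P$, or the choice $x=x'$, shows that
$\Delta_\alpha\in[0,\infty]$. The choice $P=Q_X$ shows that $\Gamma_\alpha\ge0$.

\begin{theorem}
\label{thm2}
\mbox{}
\begin{enumerate}[(i)]
\item Let $1<\alpha\le\infty$, with no ties if $\alpha=\infty$. Then
\begin{align}
C^0_\alpha\le C_\alpha\le C^0_\alpha+\Delta_\alpha. \label{sandwich}
\end{align}
Suppose also that some maximizer in (\ref{C0}) has support $\set X_0$, as it does if $\set P$ is a single point. Then
$C_\alpha=C^0_\alpha$ if and only if $\Delta_\alpha=0$.
\item Let $1<\alpha<\infty$. Then $C_\alpha\le\Gamma_\alpha$, and $C_\alpha=0$ if and only if $\Gamma_\alpha=0$.
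\end{enumerate}
\end{theorem}

\begin{theorem}
\label{thm3}
Let $1<\alpha<\infty$ and let all entries of $W_Y$ be positive.
\begin{enumerate}[(i)]
\item If $C_\alpha>0$, then $r(V,X)<C_\alpha$ for every one-letter pair that has a posterior with support $\set X_0$.
\item If the input is binary, then $C_\alpha=F_1$ if and only if $\Delta_\alpha=0$ or $\Gamma_\alpha=0$.
\end{enumerate}
\end{theorem}

\begin{remark}
Let $(V,X)$ attain (\ref{CS}) and let $Q=P_Z$. Then
$I(V;Y)-\E[D_\alpha(\pi_VW_Z\|Q)]\le C_\alpha\le C_S$, and the left side tends to $C_S$ as $\alpha\downarrow1$. Since
$D\le D_\alpha$, Theorem \ref{thm1} implies the direct part of \cite[Theorem 1]{HK}.
\end{remark}

\subsection{Achievability}
It suffices to achieve $r(V,X)$ for a one-letter pair. For general $k$, one applies this result to the $k$-fold channel
and fills the unused positions with i.i.d.\ symbols from $Q_X$. Put $R_1=\E[R_\alpha(\pi_V)]$ and fix $R,\delta>0$ with
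$R+R_1+2\delta<I(V;Y)$. In this subsection, $\|\cdot\|$ is the $L^\alpha$ norm with respect to $Q^n$.

{\em Random Code:} Let $\set T$ be the set of $(v^n,x^n)$ in which the relative frequency of each $(v,x)$ is within a
factor $1\pm\epsilon$ of $P_{VX}(v,x)$. Define
\begin{align*}
\mu_{v^n}(x^n)=1\{(v^n,x^n)\in\set T\}\prod_i\pi_{v_i}(x_i),\qquad \ell_{v^n}=\frac{\mu_{v^n}W_Z^n}{Q^n}.
\end{align*}
Let $G_v$ attain the minimum (\ref{Rdef}) for $\pi_v$. Typicality gives
\begin{align*}
\mu_{v^n}(x^n)\le e^{n\E[D(\pi_V\|G_V)]+nO(\epsilon)}\prod_iG_{v_i}(x_i)
\end{align*}
and $\mu_{v^n}=0$ unless $v^n$ is typical. By additivity of $D_\alpha$, we have for small $\epsilon$
\begin{align}
\|\ell_{v^n}\|^\lambda\le e^{n(R_1+\delta)}\quad\text{for all }v^n. \label{ellnorm}
\end{align}
Since $P_Z=Q$, we also have $\E[\ell_{V^n}(z^n)]\le1$ for every $z^n$ when $V^n\sim P_V^n$. Let $L=\lceil e^{nR}\rceil$ and
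$N=\lceil e^{n(R_1+2\delta)}\rceil$. Draw words $V^n(m,j)$, $m\le2L$, $j\le N$, independently from $P_V^n$.

{\em Encoding:} Let $\nu_m=\frac1N\sum_j\mu_{V^n(m,j)}$ and let $t_m\le1$ be its total mass. Alice uses
$P_m=\nu_m/t_m$. (Messages with $t_m=0$ will be discarded.) With $\ell_j=\ell_{V^n(m,j)}$ and $S_m=\frac1N\sum_j\ell_j$ we
have
\begin{align}
D_\alpha(P_mW_Z^n\|Q^n)=\lambda\log\big(\|S_m\|/t_m\big). \label{leakm}
\end{align}

{\em Bob:} Bob decodes $(m,j)$ by maximum likelihood for the memoryless channel from $V$ to $Y$. Let $e_m$ be his error
probability when $j$ is uniform and the restriction to $\set T$ is omitted. The random coding bound
\cite[Sec.~5.6]{Gal} shows that $\E[e_m]$ is exponentially small. His error probability under $P_m$ is at most $e_m/t_m$.

{\em Analysis:} We claim that $\E\|S_m\|\le1+e^{-cn}$ for some $c>0$ and all large $n$. First let $\alpha<\infty$. For
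$a,b\ge0$ and $0<\eta\le1$ we have
\begin{align*}
(a+b)^\rho\le(1+\eta)^\rho b^\rho+(2a/\eta)^\rho
\end{align*}
as one sees by checking $a\le\eta b$ and $a>\eta b$ separately. Take $a=\ell_1/N$ and $b=S_m-a$. Then $b$ is independent of
$\ell_1$ and $b\le S_m$. At each $z^n$ we obtain
\begin{align*}
\E[S_m^\alpha]=\E[\ell_1S_m^\rho]\le(1+\eta)^\rho\,\E[S_m^\rho]+\Big(\frac2{\eta N}\Big)^\rho\E[\ell_1^\alpha].
\end{align*}
Average over $z^n\sim Q^n$, choose $\eta=e^{-n\delta/2}$ and write $\sigma=\E[\|S_m\|^\alpha]$. Jensen's inequality and
(\ref{ellnorm}) give
\begin{align*}
\sigma\le(1+\eta)^\rho\sigma^{\rho/\alpha}+(2\eta)^\rho.
\end{align*}
Hence either $\sigma\le1$ or $\sigma^{1/\alpha}\le(1+\eta)^\rho+(2\eta)^\rho$, and the claim follows.

For $\alpha=\infty$, the $\ell_j(z^n)$ are independent, have mean at most one and lie in $[0,e^{n(R_1+\delta)}]$. The
Chernoff bound gives $\Pr[S_m(z^n)>1+\eta]\le\exp(-\eta^2e^{n\delta}/3)$. The claim follows from the choice
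$\eta=e^{-n\delta/3}$, a union bound over $z^n$, and $S_m\le e^{n(R_1+\delta)}$.

The $Q^n$-mean of $S_m$ is $t_m$, so $\|S_m\|\ge t_m$. Moreover, $\E[1-t_m]$ is the probability of the complement of
$\set T$. Therefore
\begin{align*}
e_m+(1-t_m)+(\|S_m\|-t_m)
\end{align*}
is a sum of three non-negative terms with exponentially small mean. Fix a codebook for which the average of this sum over
$m$ is exponentially small, and keep the $L$ best messages. By (\ref{leakm}), this proves the direct part of Theorem
\ref{thm1}.

\subsection{Converse}
A code matches the cover only approximately, while a pair must match it exactly. The next lemma closes this gap by
changing $o(n)$ symbols.

\begin{lemma}
\label{conv}
Suppose that for infinitely many $n$ there are codes with $L\ge e^{nR}$, leakage $o(n)$ and $1-P_e\ge e^{-o(n)}$. Then
for these $n$ there are $n$-letter pairs in which $V$ determines the type of $X^n$ and
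\begin{align}
I(V;Y^n)-\E[D_\alpha(\pi_VW_Z^n\|Q^n)]\ge nR-o(n). \label{convineq}
\end{align}
\end{lemma}

The left side of (\ref{convineq}) is at most $F_n$, so such codes have $R\le\sup_kF_k/k$. This completes the proof of
(\ref{cap}). If the last assertion of Theorem \ref{thm1} failed for every $c>0$, then letting $c\to0$ would produce such
codes at a rate above $C_\alpha$. Theorem \ref{thm1} thus follows from the lemma.

\begin{IEEEproof}
{\em Conditioning:} Let $\set D_m$ be the decoding sets and let $p_c=1-P_e$. Since $p_c\le|\set Y|^n/L$, we have
$\log L=O(n)$. The set
\begin{align*}
\set A=\{(m,x^n):W_Y^n(\set D_m|x^n)\ge p_c/2\}
\end{align*}
has probability at least $p_c/2$. From now on, $(M,X^n)$ has the original distribution conditioned on $\set A$. Its
divergence from the original distribution is at most $\log(2/p_c)=o(n)$. In particular, $H(M)\ge\log L-o(n)$.

We use the blowing-up lemma \cite{AGK,Marton} in the following form. If $Y^n$ has a product distribution $\mu$, then its
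Hamming distance from a set $\set D$ exceeds $t+\sqrt{(n/2)\log(1/\mu(\set D))}$ with probability at most $e^{-2t^2/n}$.
With $t=n^{2/3}$, we find that $Y^n$ is within distance $o(n)$ of $\set D_M$ with probability $1-o(1)$. A ball of radius
$o(n)$ meets at most $e^{o(n)}$ of the disjoint sets $\set D_m$. Hence $H(M|Y^n)=o(n)$ and
\begin{align}
I(M;Y^n)\ge nR-o(n). \label{c1}
\end{align}

Let $\Lambda_m=D_\alpha(P_mW_Z^n\|Q^n)$. The original leakage is $\Lambda=\rho^{-1}\log(\frac1L\sum_me^{\rho\Lambda_m})$,
or $\max_m\Lambda_m$ if $\alpha=\infty$. Since now $P_M\le2/(p_cL)$, Jensen's inequality gives
$\E[\Lambda_M]\le\Lambda+o(n)=o(n)$. Let $a_m$ be the original probability of $\set A$ given $m$. Then
$P_{X^n|M=m}\le P_m/a_m$, and the chain rule for divergence gives $\E[\log(1/a_M)]\le\log(2/p_c)$. By (\ref{dom}),
\begin{align}
\sum_mP_M(m)\,D_\alpha(P_{Z^n|M=m}\|Q^n)=o(n). \label{c2}
\end{align}

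{\em Correcting the Type:} By (\ref{c2}) and convexity, $D(P_{Z^n}\|Q^n)=o(n)$. Every event $\set E$ satisfies
\begin{align*}
P_{Z^n}(\set E)\log\frac1{Q^n(\set E)}\le D(P_{Z^n}\|Q^n)+\log2.
\end{align*}
It follows that the type of $Z^n$ tends to $Q$ in probability. Let $T$ be the type of $X^n$. By Chebyshev's inequality,
$TW_Z\to Q$ in probability. By compactness, the distance from $T$ to a nearest point $P^{(T)}$ of $\set P$ tends to zero
in probability.

Given $(M,X^n)$, let $T'$ be the type of $n$ independent draws from $P^{(T)}$. Then $\E\|T-T'\|_1=o(1)$. Change $X^n$ on
a set $\set S$ of $\frac n2\|T-T'\|_1$ positions to obtain a word $\hat X^n$ of type $T'$. Its outputs
$\hat Y^n,\hat Z^n$ may be taken to agree with $Y^n,Z^n$ outside $\set S$. Let $K=(\set S,\hat X_{\set S},T')$. Since
$\E|\set S|=o(n)$, both $H(K)$ and $H(\set S,Y_{\set S})$ are $o(n)$. The word $Y^n$ is a function of
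$(\hat Y^n,\set S,Y_{\set S})$, so (\ref{c1}) gives
\begin{align}
I(MK;\hat Y^n)\ge I(M;Y^n)-H(\set S,Y_{\set S})\ge nR-o(n). \label{c3}
\end{align}
For each value $(m,j)$ of $(M,K)$ we have
\begin{align}
D_\alpha(P_{\hat Z^n|m,j}\|Q^n)
&\overset{(a)}{\le}|\set S|\max_xd(x)+D_\alpha(P_{Z^n|m,j}\|Q^n)\notag\\
&\overset{(b)}{\le}|\set S|\max_xd(x)+D_\alpha(P_{Z^n|m}\|Q^n)+\lambda\log\frac1{P_{K|M}(j|m)} \label{c4}
\end{align}
where (a) uses additivity, data processing and the fact that $j$ fixes $\set S$ and $\hat X_{\set S}$, and (b) uses
(\ref{dom}). By (\ref{c2}), the mean of (\ref{c4}) is $o(n)$.

{\em Permuting:} Let $\Pi$ be an independent uniform permutation of the positions. Use $\Pi\hat X^n$ as the input and put
$V=(M,K,\Pi)$. Given $(T,T')$, this input is uniform on the type class of $T'$. Given $T$ alone, it is therefore i.i.d.\
with distribution $P^{(T)}\in\set P$. Eve's output thus has distribution exactly $Q^n$. Conditioned on $\Pi$, the
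quantities in (\ref{c3}) and (\ref{c4}) are unchanged. This proves (\ref{convineq}).
\end{IEEEproof}

\subsection{Single-Letter Upper Bounds}
The lower bound in (\ref{sandwich}) follows from Theorem \ref{thm1}. For the upper bound, assume
$\Delta_\alpha<\infty$. We show that every $P$ on $\set X_0^n$ satisfies
\begin{align}
-\lambda\log\|B^nP\|_\alpha\le I(P,W_Y^n)+n\Delta_\alpha. \label{key}
\end{align}

Let $\alpha\le2$ and $A(y|x)=W_Y(y|x)^{1/\alpha}$. The definition of $\Delta_\alpha$ says that
$\|Au\|_\alpha\le e^{\Delta_\alpha/\lambda}\|Bu\|_\alpha$ for all $u\ge0$. By (\ref{E0}), we have
$-\lambda\log\|A^nP\|_\alpha=E_0(\rho,P,W_Y^n)/\rho\le I(P,W_Y^n)$. Lemma \ref{tensor} now gives (\ref{key}).

Let $\alpha>2$. Write $\mathbf x,\mathbf x',\mathbf z$ for words, and extend $\kappa$ and $\zeta$ to words by taking
products. For finite $\alpha$, Jensen's inequality with $\rho\ge1$ gives
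\begin{align*}
\|B^nP\|_\alpha^\alpha
=\sum_{\mathbf x,\mathbf z}P(\mathbf x)\wt W^n(\mathbf z|\mathbf x)
\Big(\frac{(B^nP)(\mathbf z)}{B^n(\mathbf z|\mathbf x)}\Big)^\rho
\ge\Big(\sum_{\mathbf x,\mathbf x'}P(\mathbf x)P(\mathbf x')\kappa(\mathbf x,\mathbf x')\Big)^\rho
\end{align*}
where the first sum is over the terms with $B^n(\mathbf z|\mathbf x)>0$. For $\alpha=\infty$, bound the maximum of $B^nP$
from below by its average at $(z_{x_1},\dots,z_{x_n})$ with $\mathbf x\sim P$. In both cases we obtain
\begin{align*}
\|B^nP\|_\alpha^\lambda
&\ge\sum_{\mathbf x,\mathbf x'}P(\mathbf x)P(\mathbf x')\kappa(\mathbf x,\mathbf x')\\
&\overset{(a)}{\ge}\sum_{\mathbf x,\mathbf x'}P(\mathbf x)P(\mathbf x')
\sqrt{\kappa(\mathbf x,\mathbf x')\kappa(\mathbf x',\mathbf x)}\\
&\overset{(b)}{\ge}e^{-n\Delta_\alpha}\sum_{\mathbf x,\mathbf x'}P(\mathbf x)P(\mathbf x')\zeta(\mathbf x,\mathbf x')
=e^{-n\Delta_\alpha-E_0(1,P,W_Y^n)}
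\end{align*}
where (a) follows by symmetrizing and comparing the arithmetic and geometric means, and (b) applies the definition of
$\Delta_\alpha$ in each position. Now (\ref{E0}) with $s=1$ gives (\ref{key}).

Let $R$ be achievable and take the pairs of Lemma \ref{conv}. The function $d(x^n)=\sum_id(x_i)$ is constant on the
support of each $\pi_v$. Hence
\begin{align*}
D_\alpha(\pi_vW_Z^n\|Q^n)=\E[d(X^n)|V=v]+\lambda\log\|B^n\pi_v\|_\alpha.
\end{align*}
From (\ref{convineq}) and (\ref{key}) we get
\begin{align*}
nR-o(n)&\le I(V;Y^n)+I(X^n;Y^n|V)-\E[d(X^n)]+n\Delta_\alpha\\
&\le\sum_{i=1}^n\big(I(X_i;Y_i)-\E[d(X_i)]\big)+n\Delta_\alpha\le n(C_\alpha^0+\Delta_\alpha).
\end{align*}
This proves (\ref{sandwich}).

Next, apply Lemma \ref{tensor} with $p=\beta$ to the arrays $W_Y(y|x)Q_Y(y)^{1/\beta-1}$ and
$W_Z(z|x)Q(z)^{1/\beta-1}$. For the same pairs we obtain
\begin{align*}
I(V;Y^n)\le\E[D_\beta(\pi_VW_Y^n\|Q_Y^n)]\le\E[D_\beta(\pi_VW_Z^n\|Q^n)]+n\Gamma_\alpha.
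\end{align*}
Since $D_\beta\le D_\alpha$, the bound (\ref{convineq}) gives $C_\alpha\le\Gamma_\alpha$.

\subsection{When Prefixing Helps}
\label{helps}
Let $P^*$ be a maximizer in (\ref{C0}) with support $\set X_0$, and let $\Delta_\alpha>0$. We show that
$C_\alpha>C_\alpha^0$. The idea is to merge a list of input words into a single value of $V$.

{\em Reduction:} It suffices to find a length $k$ and a distribution $P$ on $\set X_0^k$ with
\begin{align}
I(P,W_Y^k)<-\lambda\log\|B^kP\|_\alpha. \label{viol}
\end{align}
Indeed, the choice $u=Pe^{-d/\lambda}$ in (\ref{Rhom}) gives
\begin{align*}
R_\alpha(P)\le\E_P[d]+\lambda\log\|B^kP\|_\alpha<\E_P[d]-I(P,W_Y^k).
\end{align*}
Choose $p>0$ with $pP\le(P^*)^k$ and let $X^k\sim(P^*)^k$. Let $V$ take a special value with probability $p$ and posterior
$P$, and let $V=X^k$ otherwise. Then
\begin{align*}
r(V,X^k)=kC^0_\alpha+p\big(\E_P[d]-I(P,W_Y^k)-R_\alpha(P)\big)>kC^0_\alpha.
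\end{align*}

We take $P$ to be the distribution of $\mathbf x_J$, where $\mathbf x_1,\dots,\mathbf x_N$ is a list of words and $J$ is
uniform. Write $B_j=B^k(\cdot|\mathbf x_j)$ and let $\mathbf Y$ be Bob's output. Then
$I(P,W_Y^k)=\log N-H(J|\mathbf Y)$. By $\log t\le t-1$, condition (\ref{viol}) follows from
\begin{align}
H(J|\mathbf Y)>\begin{cases}
\frac1\rho\Big(\frac1N\big\|\sum_jB_j\big\|_\alpha^\alpha-1\Big),&\alpha<\infty\\[1ex]
\big\|\sum_jB_j\big\|_\infty-1,&\alpha=\infty.
\end{cases} \label{list}
\end{align}
We will make the right side exponentially smaller than the left side. To bound the left side, note that the true index has
posterior probability at most $1/2$ whenever another index has the same likelihood. Thus
\begin{align}
H(J|\mathbf Y)\ge(\log2)\Pr[\text{another index has the same likelihood as }J]. \label{tie}
\end{align}

{\em Orders $\alpha\le2$:} Choose $P_0$ such that $E_Y=E_0(\rho,P_0,W_Y)$ is smaller than $E_Z=E_0(\rho,P_0,\wt W)$. Draw
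the $N$ words independently from $P_0^k$. Since $\rho\le1$, we have pointwise
\begin{align*}
\Big(\sum_jB_j\Big)^\alpha\le\sum_j\Big[B_j^\alpha+B_j\Big(\sum_{i\ne j}B_i\Big)^\rho\Big].
\end{align*}
By independence and Jensen's inequality, the mean of the right side of (\ref{list}) is at most
\begin{align}
\rho^{-1}(N-1)^\rho\|B^kP_0^k\|_\alpha^\alpha=\rho^{-1}(N-1)^\rho e^{-kE_Z}. \label{eve}
\end{align}
For the left side, put $g(y)=\sum_xP_0(x)W_Y(y|x)^{1/\alpha}$ and define the distribution
\begin{align*}
\tau(x,y)=e^{E_Y}P_0(x)W_Y(y|x)^{1/\alpha}g(y)^\rho.
\end{align*}
Its marginal is $\tau_Y=e^{E_Y}g^\alpha$. Let $a=D(\tau\|P_0\times W_Y)$ and $b=D(\tau\|P_0\times\tau_Y)$. Substitution
shows that $a+\rho b=E_Y$.

Take joint $k$-types $\tau_k\to\tau$ supported within $\supp(\tau)$. The pair $(\mathbf x_J,\mathbf Y)$ has type $\tau_k$
with probability $e^{-ka+o(k)}$. Given this, each other word independently has joint type $\tau_k$ with $\mathbf Y$ with
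probability $p_k=e^{-kb+o(k)}$. Such a word has the same likelihood as $\mathbf x_J$. Choose $N-1=\lceil1/p_k\rceil$, so
that such a word exists with conditional probability at least $1-1/e$. By (\ref{tie}), the mean of $H(J|\mathbf Y)$ over
lists is at least
\begin{align*}
e^{-ka+o(k)}=(N-1)^\rho e^{-kE_Y+o(k)}.
\end{align*}
For large $k$ this exceeds (\ref{eve}). Some list therefore satisfies (\ref{list}).

{\em Orders $\alpha>2$:} Choose $x,x'$ with $\theta=\kappa(x,x')\kappa(x',x)<\zeta(x,x')^2$. We use two words of length
$2k$. The first has $k$ copies of $x$ followed by $k$ copies of $x'$, and the second has these halves exchanged.

The two likelihoods are equal if both halves of $\mathbf Y$ have the same type. Let $\tau(y)$ be proportional to
$\sqrt{W_Y(y|x)W_Y(y|x')}$. Then
\begin{align*}
D(\tau\|W_Y(\cdot|x))+D(\tau\|W_Y(\cdot|x'))=-2\log\zeta(x,x').
\end{align*}
Approximating $\tau$ by types within its support, we obtain from (\ref{tie}) that
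$H(J|\mathbf Y)\ge\zeta(x,x')^{2k}e^{-o(k)}$. It remains to show that the right side of (\ref{list}) is $O(\theta^k)$.

For finite $\alpha$, this follows by summing the inequality
\begin{align*}
(B_1+B_2)^\alpha\le B_1^\alpha+B_2^\alpha+\alpha2^{\alpha-1}\big(B_1^{\alpha-1}B_2+B_1B_2^{\alpha-1}\big)
\end{align*}
over all outputs, because each of the two mixed terms sums to $\theta^k$.

For $\alpha=\infty$, we have $z_x\ne z_{x'}$ because $\theta<1$. Let $\gamma<1$ bound all non-maximal entries of
$B(\cdot|x)$ and $B(\cdot|x')$. At the maximizer of $B_1$, and at that of $B_2$, we have $B_1+B_2=1+\theta^k$. At every
other output both terms are at most $\gamma$ and their product is at most $\gamma^{2k}$. There
$B_1+B_2\le\gamma+\gamma^k\le1$ for large $k$. This completes the proof of Theorem \ref{thm2}(i).

\subsection{When the Capacity Is Positive}
The next lemma, with $\pi=Q_X$ and $W=W_Z$, shows that $\Gamma_\alpha>0$ implies $F_k>0$ for some $k$. This completes the
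proof of Theorem \ref{thm2}(ii).

\begin{lemma}
\label{amp}
Let $1<\alpha<\infty$, let $W$ be a channel, and let $\pi$ have support $\set X_0$. Suppose that some $P$ on $\set X_0$
satisfies $D_\beta(PW_Y\|\pi W_Y)>D_\beta(PW\|\pi W)$. Then there are $k$ and $(U,X^k)$, with $U$ binary and
$X^k\sim\pi^k$, whose posteriors $P_u$ satisfy
\begin{align*}
I(U;Y^k)>\sum_u\Pr[U=u]\,D_\alpha(P_uW^k\|(\pi W)^k).
\end{align*}
\end{lemma}
\begin{IEEEproof}
Let $\alpha\ge2$. The hypothesis says that $a=\chi^2(PW_Y\|\pi W_Y)$ exceeds $b=\chi^2(PW\|\pi W)$, where
$\chi^2=e^{D_2}-1$. Fix $k$ with $a^k>\alpha b^k$. Let $U$ be uniform on $\{-1,1\}$ and put
\begin{align*}
P_u(x^k)=\pi^k(x^k)+\epsilon u\prod_{i=1}^k\big(P(x_i)-\pi(x_i)\big).
\end{align*}
These are distributions for small $\epsilon$. Taylor expansion gives $I(U;Y^k)=\epsilon^2a^k/2+O(\epsilon^3)$, while both
R\'enyi divergences equal $\alpha\epsilon^2b^k/2+O(\epsilon^3)$. The claim follows for small $\epsilon$.

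Let $\alpha<2$. By continuity, the hypothesis also holds at some order $s\in(\alpha,2)$. Let $\Lambda_Y$ be the likelihood
ratio $(PW_Y)^k/(\pi W_Y)^k$, regarded as a random variable under $(\pi W_Y)^k$. Define $\Lambda_W$ in the same way from
$W$. Both have mean one, and
\begin{align*}
\E[\Lambda_Y^s]=a^k,\qquad\E[\Lambda_W^s]=b^k\qquad\text{for some }a>b\ge1.
\end{align*}
For $t>0$, let $P^{(t)}=(\pi^k+tP^k)/(1+t)$ and
\begin{align*}
f(t)=D(P^{(t)}W_Y^k\|(\pi W_Y)^k),\qquad g(t)=D_\alpha(P^{(t)}W^k\|(\pi W)^k).
\end{align*}
The functions $\phi(t)=(1+t)\log(1+t)-t$ and $\psi(t)=(1+t)^\alpha-1-\alpha t$ are non-negative and convex. Direct
calculation and $\log y\le y-1$ give
\begin{align*}
(1+t)f(t)&=\E[\phi(t\Lambda_Y)]-\phi(t),\\
(1+t)\rho\,g(t)&\le(1+t)^{-\rho}\big(\E[\psi(t\Lambda_W)]-\psi(t)\big)\le\E[\psi(t\Lambda_W)]-\psi(t).
\end{align*}
Since $1<\alpha<s<2$, the integrals $c_\phi=\int_0^\infty\phi(t)t^{-1-s}dt$ and $c_\psi=\int_0^\infty\psi(t)t^{-1-s}dt$ are
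finite and positive. Rescaling $t$ inside the expectations gives
\begin{align*}
\int_0^\infty(1+t)\,[f(t)-g(t)]\,t^{-1-s}dt\ge c_\phi(a^k-1)-\frac{c_\psi}\rho(b^k-1).
\end{align*}
The right side is positive for large $k$. Hence $f(t)>g(t)$ for some $k$ and $t$.

Let $U=1$ have probability $p$ and posterior $P^{(t)}$. Let $U=0$ have posterior $(\pi^k-pP^{(t)})/(1-p)$, which is a
distribution for small $p$. Then $I(U;Y^k)\ge pf(t)$, while the average R\'enyi divergence is $pg(t)+O(p^2)$. The claim
follows for small $p$.
\end{IEEEproof}

\subsection{Posteriors with Full Support}
We now prove Theorem \ref{thm3}. Suppose that $r(V,X)=C_\alpha$ and that $\pi=\pi_{v_0}$ has support $\set X_0$. We show
that $C_\alpha=0$. The plan is to regard $\pi$ as the cover input of a new wire-tap problem.

Apply Lemma \ref{dual} to $(\pi,W_Z,Q)$ to obtain $W'$, $Q'=\pi W'$ and $b$. By (\ref{gauge}), and by rescaling $u$ in
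(\ref{Rhom}), every $P$ on $\set X_0^k$ satisfies
\begin{align*}
R_\alpha(P;W'^k,Q'^k)=R_\alpha(P)+\lambda\sum_{i=1}^k\E_P[\log b(X_i)].
\end{align*}
Define
\begin{align*}
\Phi(P)=D(PW_Y^k\|(\pi W_Y)^k)-R_\alpha(P;W'^k,Q'^k).
\end{align*}
Then $\Phi(\pi)=0$, and $\Phi$ is superadditive on products. Every pair $(V',X^k)$ with $X^k\sim P_X^k$ and posteriors
$\pi'_{v'}$ satisfies
\begin{align}
r(V',X^k)=\E[\Phi(\pi'_{V'})]+kc_0 \label{shift}
\end{align}
where $c_0=\lambda\E[\log b(X)]-D(P_XW_Y\|\pi W_Y)$ does not depend on $V'$.

{\em Step 1: $\Phi(\pi_v)\ge0$ for all $v$.} Suppose that $\Phi(\pi_v)<0$. Relabel $v$ as $v_0$ at random, so that a mass
$\epsilon$ is moved. The posterior of $v_0$ becomes $\pi'=\pi+O(\epsilon)$, and
$\Phi(\pi')\ge-D_\alpha(\pi'W'\|\pi W')=-O(\epsilon^2)$. By (\ref{shift}), the rate increases by at least
$-\epsilon\Phi(\pi_v)-O(\epsilon^2)>0$. This contradicts Theorem \ref{thm1}.

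{\em Step 2: every $P$ on $\set X_0$ satisfies}
\begin{align}
D_\beta(PW_Y\|\pi W_Y)\le D_\beta(PW'\|Q'). \label{local}
\end{align}
Otherwise Lemma \ref{amp}, with $W=W'$, splits some $\pi^k$ into two posteriors for which the mean of $\Phi$ is positive.
Take $k$ independent copies of $(V,X)$, and apply this splitting when all $k$ labels equal $v_0$. By (\ref{shift}) and
superadditivity, the resulting pair has $r>kC_\alpha$. This again contradicts Theorem \ref{thm1}.

{\em Step 3: $\Phi(P)<0$ whenever $P$ is a distribution on $\set X_0$ with $PW_Y\ne\pi W_Y$.} Since $W_Y$ is positive,
\begin{align*}
W_\epsilon(y|x)=W_Y(y|x)+\epsilon\,(PW_Y-\pi W_Y)(y)
\end{align*}
is a channel for small $\epsilon>0$. We have
\begin{align*}
R_\alpha(P;W',Q')&\overset{(a)}{\ge}R_\beta(P;W',Q')\overset{(b)}{\ge}R_\beta(P;W_Y,\pi W_Y)\\
&\overset{(c)}{\ge}D(PW_\epsilon\|\pi W_Y)-O(\epsilon^2)\\
&\overset{(d)}{\ge}(1+\epsilon)D(PW_Y\|\pi W_Y)-O(\epsilon^2)
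\end{align*}
where
\begin{enumerate}[(a)]
\item is the monotonicity in Lemma \ref{dual};
\item follows by applying (\ref{local}) to $G$ in (\ref{Rdef});
\item follows by using $W_\epsilon$ in (\ref{Rmax});
\item follows from convexity, since $(1+\epsilon)PW_Y=PW_\epsilon+\epsilon\,\pi W_Y$.
\end{enumerate}
A small $\epsilon$ proves Step 3.

Steps 1 and 3 show that $\pi_vW_Y=\pi W_Y$ for all $v$. Hence $I(V;Y)=0$ and $C_\alpha=r(V,X)\le0$. This proves part (i).

For part (ii), note that $\max\{C_\alpha^0,0\}\le F_1\le C_\alpha$. By Theorem \ref{thm2}, each of the two conditions
implies $F_1=C_\alpha$. Conversely, let $F_1=C_\alpha$. The supremum $F_1$ is attained, because $R_\alpha$ is continuous
and Carath\'eodory's theorem bounds the number of posteriors needed. If an optimal pair has a posterior with support
$\set X_0$, then $C_\alpha=0$ by part (i), and so $\Gamma_\alpha=0$. Otherwise $\set X_0$ has two letters and all posteriors
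are point masses, so $C_\alpha=C^0_\alpha$. If the two rows of $W_Z$ differ, then $\set P$ is a single point and Theorem
\ref{thm2}(i) gives $\Delta_\alpha=0$. If they agree, then $E_0(\rho,P,\wt W)=0$ for all $P$ and $\kappa\equiv1$, so again
$\Delta_\alpha=0$. This completes the proof.

\subsection{Binary Symmetric Channels}
\begin{example}
Let $W_Y$ and $W_Z$ be binary symmetric with crossover probabilities $p,q\in(0,1/2)$, and let $Q$ be uniform. Write $h$ and
$h_\alpha$ for the binary Shannon and R\'enyi entropies, and put $t=q/(1-q)$. Then $C^0_\alpha=h_\alpha(q)-h(p)$, and
$\wt W$ is binary symmetric with crossover probability $t^\alpha/(1+t^\alpha)$. Gallager's function does not increase when
a channel is degraded. For uniform inputs it decreases strictly with the crossover probability on $[0,1/2]$. Theorem
\ref{thm2}(i) therefore gives
\begin{align}
C_\alpha=h_\alpha(q)-h(p)\quad\Longleftrightarrow\quad
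\begin{cases}
p\le t^\alpha/(1+t^\alpha),&1<\alpha\le2\\
2\sqrt{p(1-p)}\le(t+t^{\alpha-1})/(1+t^\alpha),&2<\alpha<\infty\\
2\sqrt{p(1-p)}\le t,&\alpha=\infty.
\end{cases}
\end{align}
For finite $\alpha$, Theorem \ref{thm2}(ii) shows that $C_\alpha=0$ exactly when $p\ge q$.

For instance, let $q=1/4$. Then $C_2=\log(8/5)-h(p)$ for $p\le1/10$, and $C_2=0$ for $p\ge1/4$. For every $p$ in between,
$C_2>F_1$ by Theorem \ref{thm3}. At order infinity, $C_\infty=\log(4/3)-h(p)$ exactly when $p\le(3-2\sqrt2)/6$.
\end{example}

\section{Hypothesis Testing}
\label{hypo}
Suppose that Eve tests the cover against the code, with false alarm probability $p_F$ and detection probability $p_D$.
Condition (\ref{KL}) implies $p_D\le p_F+o(1)$ \cite[Lemma 1]{HK}. This says little when $p_F$ is very small. For example,
let Alice replace her codeword, with probability $n^{-2}$, by repetitions of a letter $x$ with $W_Z(\cdot|x)\ne Q$. By
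convexity, the divergence in (\ref{KL}) grows by at most $O(1/n)$. Yet a test of the output type has $p_D$ of order at least
$n^{-2}$ with exponentially small $p_F$. Orders above one exclude this behavior, by the following standard bound (see
\cite{Mironov}).

\begin{lemma}
If the leakage is at most $\xi$, then every detector satisfies $p_D\le(e^\xi p_F)^{1/\lambda}$. Moreover, Eve guesses $M$
correctly with probability at most $(e^\xi/L)^{1/\lambda}$.
\end{lemma}
\begin{IEEEproof}
H\"older's inequality and (\ref{Dnorm}) give $P_{MZ^n}(\set E)\le\big(e^\xi\,(P_MQ^n)(\set E)\big)^{1/\lambda}$ for every
event $\set E$. Take $\set E$ to be the event of an alarm, or of a correct guess.
\end{IEEEproof}

At rates below $C_\infty$, we can thus ensure $p_D\le(1+o(1))p_F$ at all false alarm levels at once. Eve's observation
then improves her chance of guessing $M$ only by a factor $1+o(1)$.

\section{Discussion}
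\label{disc}
The closest work is that of Yu and Tan \cite{YT}, who introduced the measure (\ref{Ren}). The maximum in (\ref{Rmax})
appears in \cite[Theorem 1]{YT} and \cite[Theorem 1]{Yu}. As we read it, the capacity formula of \cite{YT} for stochastic
encoders and $1<\alpha\le2$ is our $F_1$. Theorems \ref{thm2} and \ref{thm3} then delimit that formula. It is correct if
$\Delta_\alpha=0$ or $\Gamma_\alpha=0$. For binary inputs and positive $W_Y$, it is strictly below the capacity in all
other cases. None of our proofs depends on this reading.

The direct part of Theorem \ref{thm1} follows the typical-set codes of \cite{YT,Yu} and is included for completeness. In
particular, the rate $C^0_\alpha$ comes from the resolvability results in \cite{YT,PB,Yu}. What we add for this rate is the
matching converse and the exact condition under which it holds.

Several tools are borrowed. The list-decoding use of the blowing-up lemma is due to Ahlswede, G\'acs and K\"orner
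\cite{AGK}. Lemma \ref{tensor} is the usual tensorization argument for positive operators. The estimates for
$\alpha\le2$ in Section \ref{helps} adapt Gallager's random coding bound and its tightness for the average code
\cite{Gal,Gal73}. The product perturbation in Lemma \ref{amp} is a form of the parity amplification used, for example, in
\cite{SV}. The conditions $\Delta_\alpha=0$ (for $\alpha\le2$) and $\Gamma_\alpha=0$ are R\'enyi variants of the more
capable and less noisy orders of K\"orner and Marton \cite{KM}. Related orders are studied in \cite{Hirche}.

We do not evaluate (\ref{cap}) in closed form when $\Delta_\alpha$ and $\Gamma_\alpha$ are both positive. Theorems
\ref{thm2}(ii) and \ref{thm3} do not cover $\alpha=\infty$. For more than two input letters, we do not characterize all the
cases in which $F_1=C_\alpha$.

\begin{thebibliography}{99}
\bibitem{Wyner} A.~D. Wyner, ``The wire-tap channel,'' {\em Bell Syst. Tech. J.}, vol.~54, no.~8, 1975.
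\bibitem{CK} I.~Csisz\'ar and J.~K\"orner, ``Broadcast channels with confidential messages,'' {\em IEEE Trans. Inf.
Theory}, vol.~24, no.~3, 1978.
\bibitem{HK} J.~Hou and G.~Kramer, ``Effective secrecy: Reliability, confusion and stealth,'' arXiv:1311.1411, 2013.
\bibitem{HKB} J.~Hou, G.~Kramer, and M.~Bloch, ``Effective secrecy: Reliability, confusion, and stealth,'' in {\em
Information Theoretic Security and Privacy of Information Systems}. Cambridge Univ. Press, 2017, ch.~1.
\bibitem{YT} L.~Yu and V.~Y.~F. Tan, ``R\'enyi resolvability and its applications to the wiretap channel,'' {\em IEEE
Trans. Inf. Theory}, vol.~65, no.~3, 2019; arXiv:1707.00810.
\bibitem{PB} M.~Pathegama and A.~Barg, ``Smoothing of binary codes, uniform distributions, and applications,'' {\em
Entropy}, vol.~25, no.~11, 2023.
\bibitem{Yu} L.~Yu, ``R\'enyi resolvability, noise stability, and anti-contractivity,'' arXiv:2402.07660, 2024.
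\bibitem{vEH} T.~van Erven and P.~Harremo\"es, ``R\'enyi divergence and Kullback--Leibler divergence,'' {\em IEEE Trans.
Inf. Theory}, vol.~60, no.~7, 2014.
\bibitem{Gal} R.~G. Gallager, {\em Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem{AGK} R.~Ahlswede, P.~G\'acs, and J.~K\"orner, ``Bounds on conditional probabilities with applications in
multi-user communication,'' {\em Z. Wahrscheinlichkeitstheorie verw. Gebiete}, vol.~34, 1976.
\bibitem{Marton} K.~Marton, ``Bounding $\bar d$-distance by informational divergence: A method to prove measure
concentration,'' {\em Ann. Probab.}, vol.~24, no.~2, 1996.
\bibitem{Mironov} I.~Mironov, ``R\'enyi differential privacy,'' in {\em Proc. IEEE Computer Security Foundations Symp.},
2017.
\bibitem{Gal73} R.~G. Gallager, ``The random coding bound is tight for the average code,'' {\em IEEE Trans. Inf. Theory},
vol.~19, no.~2, 1973.
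\bibitem{SV} A.~Sahai and S.~Vadhan, ``A complete problem for statistical zero knowledge,'' {\em J. ACM}, vol.~50, no.~2,
2003.
\bibitem{KM} J.~K\"orner and K.~Marton, ``Comparison of two noisy channels,'' in {\em Topics in Information Theory}.
North-Holland, 1977.
\bibitem{Hirche} C.~Hirche, ``R\'enyi partial orders for BISO channels,'' arXiv:2508.19951, 2025.
\end{thebibliography}

\end{document}
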